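# Reliable solutions of Linear Programming problems from one contaminated copy of the data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ellipsoidal robust counterpart of a Linear Programming problem is provably reliable when the true coefficients scatter at random around the nominal ones. When the nominal coefficients are measurements of fixed true ones, this guarantee fails unless the safety parameter grows like the square root of the number of uncertain coefficients in a constraint. We show that the constraints need not each pay this penalty: they can share it.

We assume that each uncertain coefficient of the inequality constraints is measured once, with independent zero-mean relative errors of known size $\epsilon\le1/3$ and unknown distributions. The domain is convex and compact, and the affected variables lie in an ellipsoid fixed in advance. We give a deterministic method which is unlikely to return a point violating any true constraint. With high probability it performs, up to a prescribed tolerance, as well as the true problem tightened by ellipsoidal margins and by the least favourable vector of extra margins, provided that all these tightenings are feasible. In units of worst-case margins, the Euclidean norm of this vector is only logarithmic.

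On a family of programs associated with an arbitrary nonnegative matrix $M$, and with the ellipsoid adapted to $M$, the method is minimax optimal up to a logarithmic factor. Up to this factor, the price of reliability is $\epsilon$ times the sum of the Euclidean norms of the rows and columns of $M$.

## 1 Introduction

Consider the following program with 400 uncertain coefficients:

$$\text{maximize } \sum_{j=1}^{400}x_j\quad\text{s.t.}\quad \sum_{j=1}^{400}a_jx_j-x_0\le0,\qquad x\ge0,\quad x_0\le10^4. \tag{E}$$

Let every true $a_j$ equal 1, and let it be measured with a 0.1% error. The nominal value in the data file is 0.999 or 1.001, independently and with equal probabilities. We apply to the file the ellipsoidal robust counterpart (RC) of Ben-Tal and Nemirovski [1]. We use their tolerance 0.05 and their safety parameter $\Omega=5.24$, which is meant to give a violation probability of about $10^{-6}$.

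By Hoeffding's inequality, with probability above $1-10^{-7}$ at least 144 nominal coefficients equal 0.999. Spread a total of 10,005 evenly over 144 such variables. This is feasible for (RC), because
$$10005\cdot0.999\cdot(1+0.001\cdot5.24/12)<10^4.$$
Two things follow.

- With probability above $1-10^{-7}$, every optimal solution of (RC) violates the true constraint by at least 5, a hundred times the tolerance.
- With $n$ coefficients and zero tolerance, the same failure occurs unless $\Omega$ is at least of order $\sqrt n$. At that level the margins of (RC) are within a constant factor of those of Soyster's interval counterpart [2].

This does not contradict Proposition 3.1 of [1]. There, as in [3], the nominal data are fixed and the truth is random, so the solution is independent of the errors. With measured data, the solution is computed from the errors and exploits them. This is the "optimizer's curse" [4]. Since inaccurately known coefficients are the motivation of [1], we ask its question again for measured data: *what does a reliable solution cost, and how can it be found?*

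Our main result, Theorem 3.3, concerns one measurement per coefficient, independent bounded zero-mean errors, and a convex domain in a given ellipsoid. Take as the unit for each of the $m$ constraints its worst-case error over the ellipsoid. Worst-case protection then uses the margins $(1,\dots,1)$, of Euclidean norm $\sqrt m$. We show that, beyond ellipsoidal margins and a small tolerance, it is enough for the problem to withstand extra margins of *logarithmic* Euclidean norm. The method finds from the data which constraints should receive them.

Table 1 shows the outcome for the programs of Section 2.3. There $M_{ij}$ is, up to a constant factor, the size of the $j$-th term of the $i$-th constraint, valued at the shadow price of that constraint.

| Protection | Order of the price | All-ones $n\times n$ matrix $M$ | Reliable for measured data |
|---|---|---|---|
| Interval margins | $\epsilon\sum_{i,j}M_{ij}$ | $\epsilon n^2$ | yes |
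| Ellipsoidal margins | $\epsilon\cdot$(sum of row norms) | $\epsilon n^{3/2}$ | not in general |
| Best possible (Corollary 3.4) | $\epsilon\cdot$(sum of row and column norms) | $\epsilon n^{3/2}$ | yes |

**Table 1.** Prices of protection, with logarithmic factors omitted.

Earlier approaches to estimated data differ from ours as follows.

- Confidence-region methods [5, 6] make all points of the robust feasible set safe at once. They pay a dimension factor in every constraint; see the discussion in [8]. Gupta [7] avoids this factor, with a Bayesian guarantee.
- Validation methods [8, 9, 10] reduce the dependence on dimension by holding out observations. Here there is nothing to hold out, and the error distributions cannot be estimated.
- Gupta and Rusmevichientong [11] treat many imprecise estimates in the objective, with known constraints. Feasibility correction, with applications to programs whose true matrix is random, is studied in [12].

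To our knowledge, no guarantee of the present kind was known for general linear programs measured once. We borrow several ideas: stability of regularized minimizers [13], decoupling by modifying one row of the data (used for Markov decision processes in [14]), augmented Lagrangian steps [15], and removal of a residual by a geometric series of corrections, as in the open mapping theorem and in [16]. The new step is to overpay each correction slightly, so that the violations one can see pay for those one cannot.

Section 2 describes the model, bounds the effect of the errors, and proves a lower bound for all methods. Section 3 develops the method for general convex constraints and applies it to linear programs.

## 2 Quantifying the effect of contamination

### 2.1 The model

The true problem is
$$\mathrm{Opt}=\min\{c^Tx:\ x\in X,\ a_i^Tx\le b_i,\ i=1,\dots,m\}. \tag{LP}$$
The nonempty compact convex set $X\subset\mathbf R^n$ contains all the certain constraints, including the equalities. We know $X$, $b$, $c$, and the nonempty set $J_i$ of uncertain positions in row $i$, where $a_{ij}\ne0$. We observe
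$$\hat a_{ij}=(1+\epsilon\xi_{ij})a_{ij}\quad(j\in J_i),\qquad \hat a_{ij}=a_{ij}\quad(j\notin J_i).$$

> *The level $\epsilon\in(0,1/3]$ is known. The errors $\xi_{ij}$ are independent, have zero mean and take values in $[-1,1]$. Their distributions are unknown and may all differ.*

We call such errors *admissible*. For fixed weights $p_{ij}$, Hoeffding's inequality gives
$$\Pr\Big\{\sum\xi_{ij}p_{ij}>\Omega\|p\|_2\Big\}\le e^{-\Omega^2/2}. \tag{1}$$
For matrices, $\|\cdot\|_2$ denotes the Frobenius norm.

Let $J=\bigcup_iJ_i$. We assume given numbers $d_j>0$, not depending on the errors, such that
$$\|x\|_d:=\Big(\sum_{j\in J}x_j^2/d_j^2\Big)^{1/2}\le1\qquad\forall x\in X. \tag{2}$$
For example, if $|x_j|\le\bar x_j$ on $X$, one can take $d_j=\sqrt n\,\bar x_j$. Put
$$\sigma_i(x)=\epsilon\Big(\sum_{j\in J_i}a_{ij}^2x_j^2\Big)^{1/2},\qquad \rho_i=\epsilon\Big(\sum_{j\in J_i}a_{ij}^2d_j^2\Big)^{1/2}.$$
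Thus $\Omega\sigma_i(x)$ is the usual ellipsoidal margin, and $\rho_i$ is the worst-case error of constraint $i$ over the ellipsoid (2).

### 2.2 A bound for all primal and dual vectors at once

For a matrix $M$, let
$$\mathcal N(M)=\sum_i\Big(\sum_jM_{ij}^2\Big)^{1/2}+\sum_j\Big(\sum_iM_{ij}^2\Big)^{1/2}.$$
For a fixed $x$, the errors are controlled by row norms. When $x$ depends on the errors, column norms appear as well. Such Chevet-type bounds for a fixed matrix of weights can be found in [17]. We need one that is uniform over all scalings of rows and columns.

**Proposition 2.1** *Let $D$ be an $m\times n$ matrix, let the $\xi_{ij}$ be admissible, and let $\kappa\in(0,1/2]$. Put $\Omega_1=64\sqrt{\ln((m+n)/\kappa)}$. With probability at least $1-\kappa$, for all $x\in\mathbf R^n$ and $y\in\mathbf R^m$ the matrix $M_{ij}=y_iD_{ij}x_j$ satisfies*
$$\Big|\sum_{i,j}\xi_{ij}M_{ij}\Big|\le\Omega_1\,\mathcal N(M). \tag{3}$$

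**Proof.** Let $q=m+n$ and $\ell=\ln(q/\kappa)>1$. Call $(x,y)$ *dyadic* if all its coordinates have the form $\pm2^k$ with $k$ an integer. Regard the rows and columns, jointly called *lines*, as vertices of a bipartite graph whose edges are the nonzero entries of $D$.

*Step 1: a finite family of matrices.* Take a forest $F$ with $f\ge1$ edges, and a dyadic pair with $q^{-2}\le|M_{ij}|<2$ on these edges. Let $M^F$ agree with $M$ where the row and the column belong to the same tree of $F$, and vanish elsewhere.

The matrix $M^F$ is determined by $F$ and by the values of $M$ on $F$. Indeed, $y_ix_j$ is obtained by alternately multiplying and dividing the ratios $M_e/D_e$ along the path from $i$ to $j$. An edge has at most $q^2/4$ positions, 2 signs and $2\log_2q+2\le2q$ magnitudes. So there are at most $q^{3f}$ such matrices with $f$ edges. By (1), all of them, for all $f$, satisfy
$$\Big|\sum\xi_{ij}M^F_{ij}\Big|\le\sqrt{10f\ell}\,\|M^F\|_2,$$
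except with probability at most $\sum_{f\ge1}2q^{3f}(\kappa/q)^{5f}\le\kappa$. Assume from now on that they do.

*Step 2: submatrices.* Let $(x,y)$ be dyadic, and let $P$ be a submatrix of $M$ with at most $k$ lines. We claim that
$$\Big|\sum\xi_{ij}P_{ij}\Big|\le4\sqrt{k\ell}\,\|P\|_2. \tag{4}$$
We may assume $P\ne0$ and, after multiplying $x$ by a power of 2, that $1\le\max|P_{ij}|<2$. Let $F$ be a spanning forest of the graph of entries of $P$ of modulus at least $q^{-2}$. Then $F$ has fewer than $k$ edges, and $M^F$ is a part of $P$ containing all these entries. The other entries contribute at most $mn/q^2\le\|P\|_2/4$. Step 1 now gives (4).

*Step 3: summation.* Still for a dyadic pair, order the lines of $M$ by their norms $\nu_1\ge\dots\ge\nu_q$. Assign each entry to the later of its two lines. For $2^k<q$, call the lines of rank in $(2^k,2^{k+1}]$ new and the earlier lines old. The entries assigned to new lines form two submatrices:

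- new rows against old and new columns;
- old rows against new columns.

Each has at most $2^{k+1}$ lines, and their squared norms sum to at most $2^k\nu_{2^k}^2$. By (4), together they contribute at most $8\sqrt\ell\,2^k\nu_{2^k}$. Since $\sum_k2^k\nu_{2^k}\le2\mathcal N(M)$, inequality (3) holds for dyadic pairs with the factor $16\sqrt\ell$.

For a pair with nonzero coordinates, round the moduli up to powers of 2. The left side of (3) is convex in each coordinate, so for some choice of signs it does not decrease. Meanwhile $\mathcal N(M)$ grows by a factor of at most 4. Zero coordinates follow by continuity. ■

### 2.3 What every method must pay

Let $M$ be a nonnegative $m\times n$ matrix with no zero row or column. Let $\alpha_i$ and $\beta_j$ be its row and column norms, and put $\mu=1/(1-\epsilon^2)$. For a matrix of signs $s$, consider
$$\begin{array}{c}\displaystyle\sum_iu_i-\mu\sum_{i,j}M_{ij}x_j\to\min\\[2mm]
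\displaystyle\text{s.t.}\quad\sum_j\mu(1+\epsilon s_{ij})M_{ij}x_j\le u_i\ \ \forall i,\qquad x\in[1,3]^n,\ u\in\mathbf R^m.\end{array}\tag{LP[$M,s$]}$$
Here $u_i$ is the purchased amount of resource $i$. The nonzero coefficients of $x$ in the $m$ resource constraints are uncertain.

A *method* knows $M$ and $\epsilon$ and sees the nominal data. It may be randomized and may use unlimited computation. Let $\mathrm{Price}_\kappa(M)$ be the infimum of those $\pi$ for which some method has the following property: for every $s$ and all admissible errors, with probability at least $1-\kappa$ it returns a truly feasible point whose cost is within $\pi$ of the true optimum.

**Proposition 2.2** *If $\kappa\le1/500$, then $\mathrm{Price}_\kappa(M)\ge\epsilon\,\mathcal N(M)/1000$.*

**Proof.** Let $s,s'$ be independent matrices of independent fair signs. Give the method the nominal coefficients
$$\mu(1+\epsilon s_{ij})(1+\epsilon s'_{ij})M_{ij}.$$
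These are a measurement of $\mathrm{LP}[M,s]$ with errors $s'$, and also a measurement of $\mathrm{LP}[M,s']$ with errors $s$. Hence, on an event $\mathcal E$ of probability at least $1-2\kappa$, the output $(x,u)$ is feasible and $\pi$-optimal for both programs.

Put $U_i=\sum_js_{ij}M_{ij}x_j$ and $S_j=\sum_is_{ij}M_{ij}$, and define $U_i',S_j'$ likewise. The optimal value of $\mathrm{LP}[M,s]$ is $\epsilon\mu\sum_j(2S_j-|S_j|)$. On $\mathcal E$, the cost of the output is at least
$$\epsilon\mu\sum_i\max(U_i,U_i')=\frac{\epsilon\mu}2\Big[\sum_jx_j(S_j+S_j')+\sum_i|U_i-U_i'|\Big].$$
Subtracting the average of the two optimal values and using $|x_j-2|\le1$, we get on $\mathcal E$
$$\frac{2\pi}{\epsilon\mu}\ge\sum_j\big(|S_j|+|S'_j|-|S_j+S'_j|\big)+\sum_i|U_i-U'_i|. \tag{5}$$
Every term on the right is nonnegative.

A sum $Y$ of fair signs with weights $p$ has $\mathbf EY^4\le3\|p\|_2^4$. By the Paley–Zygmund inequality, $|Y|\ge\|p\|_2/2$ with probability at least $3/16$.

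*Column terms.* With probability at least $(3/32)^2>1/125$ we have $S_j\ge\beta_j/2$ and $S'_j\le-\beta_j/2$. The $j$-th term is then at least $\beta_j$.

*Row terms.* The output depends only on $s+s'$ and on the method's own randomness. Given these, the numbers $(s_{ij}-s'_{ij})/2$ at the positions where $s_{ij}\ne s'_{ij}$ are independent fair signs. By symmetry, these positions carry at least half of $\alpha_i^2$ with probability at least $1/2$. Since $x_j\ge1$, we get $|U_i-U'_i|\ge\alpha_i/2$ with probability at least $3/32$.

Thus, for each term, the probability that $\mathcal E$ occurs and the term is at least half the norm of its line is at least $1/125-2\kappa\ge1/250$. Taking the expectation of (5) over $\mathcal E$ gives $2\pi/(\epsilon\mu)\ge\mathcal N(M)/500$. ■

For comparison, the interval counterpart loses at least $\frac34\epsilon\sum_{i,j}M_{ij}$ on these programs when all errors happen to vanish.

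Some independence between rows is indispensable. If the rows are identical and share their errors, adding them up gives a program with one row. The column norms of a one-row matrix are its entries, so Proposition 2.2 then forces the interval price, up to a constant factor.

## 3 Reliable solutions from contaminated data

### 3.1 The methodology

In this subsection the constraints need not be linear. Let $X$ be nonempty, compact and convex, and let $\|\cdot\|$ be a seminorm. Let $R:X\to[0,1/2]$ be continuous and strongly convex, in the sense that for $x,u\in X$ and $\theta\in[0,1]$
$$R((1-\theta)x+\theta u)\le(1-\theta)R(x)+\theta R(u)-\tfrac12\theta(1-\theta)\|u-x\|^2.$$
Under (2), one can take $\|\cdot\|=\|\cdot\|_d$ and $R(x)=\|x\|_d^2/2$.

**The cascade.** Let $G=(G_1,\dots,G_m)$ be continuous convex functions on $X$. Fix an integer $T\ge1$, and put $K=3T$ and $z^0=0$. For $t=1,\dots,T$ compute
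$$\begin{aligned}
r^t&=2(1+1/K)\,z^{t-1},\\
x^t&\in\operatorname*{argmin}_{x\in X}\Big\{K^2R(x)+\tfrac12\big\|(G(x)+r^t)_+\big\|_2^2\Big\},\\
z^t&=(G(x^t)+r^t)_+ .
\end{aligned}\tag{6}$$
Here $(\cdot)_+$ is the coordinatewise positive part. The output is the convex combination
$$\hat x=\sum_{t=1}^Tw_tx^t,\qquad w_t=\frac{2^{T-t}}{2^T-1}.$$

Each step may violate the constraints. The next step has half the weight and is asked to repay the violation with interest $1/K$. The following deterministic statement is the key to the paper. It says that the interest covers whatever the optimizer has gained from an error in a constraint.

**Proposition 3.1** *Let $G$ and $G'$ be two such systems, differing only in the $i$-th component, and let $h=G_i-G'_i$ be 1-Lipschitz with respect to $\|\cdot\|$. Let $x^t,z^t,\hat x$ come from the cascade for $G$, and $\tilde x^t,\tilde z^t$ from the cascade for $G'$. If $h(\tilde x^t)\ge0$ for $t=1,\dots,T$, then*
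$$G'_i(\hat x)\le3\cdot2^{-T}z^T_i.$$

**Proof.** *Step 1: one stage.* Fix $t$ and omit it from the notation. For $u\in X$, compare the objective of (6) at $x$ and at $(1-\theta)x+\theta u$, and let $\theta\downarrow0$. The function $\frac12\|(\cdot)_+\|_2^2$ is nondecreasing in each argument, with gradient $(\cdot)_+$. So convexity of $G$ and strong convexity of $R$ give
$$\tfrac12K^2\|u-x\|^2\le K^2\big(R(u)-R(x)\big)+\langle z,G(u)-G(x)\rangle.$$
Take $u=\tilde x$, and add the corresponding inequality for $G'$ with $u=x$. Writing $\delta=\|x-\tilde x\|$ and $G=G'+he_i$, we obtain
$$K^2\delta^2\le\langle z-\tilde z,\ G'(\tilde x)-G'(x)\rangle+z_i\delta.$$

Put $v=G(x)+r$ and $\tilde v=G'(\tilde x)+\tilde r$. Then
$$G'(\tilde x)-G'(x)=(\tilde v-v)+(r-\tilde r)+h(x)e_i.$$
Since $z=v_+$ and $\tilde z=\tilde v_+$, we have $\langle z-\tilde z,v-\tilde v\rangle\ge\|z-\tilde z\|_2^2$. Therefore
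$$\Delta^2:=K^2\delta^2+\|z-\tilde z\|_2^2\le\|z-\tilde z\|_2\big(\|r-\tilde r\|_2+|h(x)|\big)+z_i\delta.$$
Now use $\|z-\tilde z\|_2\le\Delta$, $\delta\le\Delta/K$ and $|h(x)|\le h(\tilde x)+\delta$. This gives
$$(1-1/K)\,\Delta\le\|r-\tilde r\|_2+h(\tilde x)+z_i/K. \tag{7}$$

*Step 2: all stages.* Put
$$H=\sum_tw_th(\tilde x^t),\qquad Z=\sum_tw_tz_i^t,\qquad\lambda=\frac{K+1}{K-1}.$$
We have $\|r^t-\tilde r^t\|_2\le2(1+1/K)\Delta_{t-1}$, where $\Delta_0=0$, and $2w_t=w_{t-1}$. So (7) implies
$$w_t\Delta_t\le\lambda\Big[w_{t-1}\Delta_{t-1}+w_t\big(h(\tilde x^t)+z_i^t/K\big)\Big].$$
Bernoulli's inequality gives $\lambda^{-T}\ge1-2T/(K+1)\ge1/3$. All terms are nonnegative, so $w_t\Delta_t\le3(H+Z/K)$ for every $t$. Since $K=3T$,
$$\sum_tw_t\|x^t-\tilde x^t\|\le\frac1K\sum_tw_t\Delta_t\le H+Z/K.$$
The Lipschitz property of $h$ then yields
$$\sum_tw_th(x^t)\ge H-(H+Z/K)=-Z/K. \tag{8}$$

*Step 3: the interest.* By (6), $G_i(x^t)\le z_i^t-2(1+1/K)z_i^{t-1}$. Hence
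$$\sum_tw_tG_i(x^t)\le Z-(1+1/K)(Z-w_Tz_i^T)=-Z/K+(1+1/K)w_Tz_i^T. \tag{9}$$
Subtract (8) from (9) and use convexity of $G_i'$:
$$G'_i(\hat x)\le\sum_tw_tG'_i(x^t)\le(1+1/K)w_Tz_i^T\le3\cdot2^{-T}z_i^T.\qquad■$$

We can now turn a guarantee for each *fixed* point into a guarantee for the *computed* one.

**Theorem 3.2** *Let $f_1,\dots,f_m$ be fixed, unknown, continuous convex functions on $X$. We observe independent random pairs $(g_i,L_i)$, where $g_i$ is continuous and convex and $L_i>0$ has at most two possible values. Assume that*

(A) *$g_i-f_i$ is $L_i$-Lipschitz with respect to $\|\cdot\|$;*

(B) *$\Pr\{g_i(x)<f_i(x)\}\le p$ for every fixed $x\in X$.*

*Given $\tau>0$, run the cascade on $G_i=g_i/L_i+\tau$, and accept $\hat x$ if $3\cdot2^{-T}\max_iz_i^T\le\tau$. Then:*

(a) *For every $i$, $\Pr\{\hat x\text{ is accepted and }f_i(\hat x)>0\}\le2Tp$.*

(b) *Let $\zeta\ge0$ satisfy $3\cdot2^{-T}(K+\zeta)\le\tau$. Suppose that for every $r\ge0$ with $\|r\|_2\le3(K+\zeta)$ there is $x\in X$ with $\|(G(x)+r)_+\|_2\le\zeta$. Then $\hat x$ is accepted.*

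**Proof.** (a) For each possible value $L$ of $L_i$, consider the cascade in which $G_i$ is replaced by $f_i/L+\tau$, with ties broken by least Euclidean norm. These auxiliary cascades serve only in the analysis. They produce at most $2T$ points, all independent of $g_i$. By (B), except with probability $2Tp$, we have $g_i\ge f_i$ at all these points.

In that case, Proposition 3.1 applies with the realized value $L=L_i$. It gives
$$f_i(\hat x)/L_i+\tau\le3\cdot2^{-T}z_i^T.$$
If $\hat x$ is accepted, it follows that $f_i(\hat x)\le0$.

(b) If $\|z^{t-1}\|_2\le K+\zeta$, then $\|r^t\|_2\le3(K+\zeta)$. Compare $x^t$ in (6) with the point provided by the hypothesis. Since $0\le R\le1/2$, we get $\|z^t\|_2^2\le K^2+\zeta^2$. By induction $\|z^T\|_2\le K+\zeta$, so $\hat x$ is accepted. ■

For instance, take $\zeta=0$ and $\tau=9T2^{-T}$. The output is then accepted whenever the observed system $g_i(x)+L_i(\tau+r_i)\le0$, $x\in X$, is solvable for all $r\ge0$ with $\|r\|_2\le9T$. Neither $m$ nor $n$ enters these constants.

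### 3.2 Linear programs: the price of reliability

We return to the model of Section 2.1. Our benchmark is the true problem with ellipsoidal margins and a shared budget $B$ of extra margins:
$$\mathrm{Opt}[\Omega,B,\eta]=\sup_{\substack{r\ge0\\ \|r\|_2\le B}}\ \min_{x\in X}\Big\{c^Tx:\ a_i^Tx+\Omega\sigma_i(x)+\rho_i(r_i+\eta)\le b_i\ \ \forall i\Big\}. \tag{10}$$
An infeasible minimum equals $+\infty$. The method never computes (10). Let $V=\max_Xc^Tx-\min_Xc^Tx$.

**Theorem 3.3** *Assume the model of Section 2.1, including (2). Let $\kappa,\eta\in(0,1/2]$ and $\Gamma=\ln\frac{m+n}{\kappa\eta}$. There is a deterministic method which sees one copy of the nominal data, solves $O(\Gamma^2)$ convex programs exactly, and either declines or returns a point $\hat x\in X$. With an absolute constant $C$, for all true data and all admissible errors:*

(i) *The probability of returning a point that violates some true constraint is at most $\kappa$.*

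(ii) *If $\mathrm{Opt}[C\sqrt\Gamma,C\Gamma,\eta]<\infty$, then with probability at least $1-\kappa$ the method returns a point with*
$$c^T\hat x\le\mathrm{Opt}[C\sqrt\Gamma,C\Gamma,\eta]+\eta V.$$

*If $X$ is a polytope, the programs are conic quadratic, of the same order of size as* (RC).

**Proof.** *The method.* Let $N=\lceil1/\eta\rceil$ and $\tau=\eta/8$, and take $\Omega_1$ from Proposition 2.1. Let $T$ be the least positive integer with $3\cdot2^{-T}(3T+\Omega_1)\le\tau$, and put
$$\Omega=\sqrt{2\ln\big(2mT(N+1)/\kappa\big)}.$$
Then $T=O(\Gamma)$ and $\Omega,\Omega_1=O(\sqrt\Gamma)$.

We use the norm underlying (RC),
$$\|p\|_{(\Omega)}=\min\{\|p'\|_1+\Omega\|p''\|_2:\ p=p'+p''\}.$$
It is nondecreasing in each $|p_j|$, and it is at most $\min(\|p\|_1,\Omega\|p\|_2)$. With $\hat\epsilon=\epsilon/(1-\epsilon)$, put
$$f_i(x)=a_i^Tx-b_i,\qquad g_i(x)=\hat a_i^Tx-b_i+\hat\epsilon\,\big\|(\hat a_{ij}x_j)_{j\in J_i}\big\|_{(\Omega)}.$$
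Let $L_i$ be the least number $2^k$, with $k$ an integer, that is at least $2\hat\epsilon\big(\sum_{j\in J_i}\hat a_{ij}^2d_j^2\big)^{1/2}$.

Consider the levels $v_k=\min_Xc^Tx+kV/N$ for $k=0,\dots,N$. To test level $k$, run the procedure of Theorem 3.2 on $X\cap\{c^Tx\le v_k\}$, with $R=\|\cdot\|_d^2/2$. If level $N$ is rejected, decline. Otherwise find by bisection an accepted level $k$ such that $k=0$ or level $k-1$ is rejected, and return its point. This takes $O(\Gamma)$ cascades of $T$ steps each.

*Proof of* (i). Since $\epsilon\le1/3$,
$$\epsilon|a_{ij}|\le\hat\epsilon|\hat a_{ij}|\le2\epsilon|a_{ij}|. \tag{11}$$
Thus $2\rho_i\le L_i<8\rho_i$, and $L_i$ has at most two possible values. We have
$$g_i(x)-f_i(x)=\epsilon\sum_{j\in J_i}\xi_{ij}a_{ij}x_j+\hat\epsilon\,\big\|(\hat a_{ij}x_j)_{j\in J_i}\big\|_{(\Omega)}.$$
Between points $x$ and $x'$, each of the two terms changes by at most $\hat\epsilon\sum_{j\in J_i}|\hat a_{ij}||x_j-x'_j|$. The Cauchy–Schwarz inequality gives (A).

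For fixed $x$, let $p'+p''$ be an optimal decomposition of $(a_{ij}x_j)_{j\in J_i}$. By (11),
$$g_i(x)-f_i(x)\ge\epsilon\Big(\sum_j\xi_{ij}p''_j+\Omega\|p''\|_2\Big).$$
So (1) gives (B) with $p=e^{-\Omega^2/2}$; this is the argument of [1]. Sum the bound of Theorem 3.2(a) over the $m$ constraints and the $N+1$ deterministic levels. The total is $\kappa$.

*Proof of* (ii). Apply Proposition 2.1 with $D_{ij}=\epsilon a_{ij}$ for $j\in J_i$ and $D_{ij}=0$ otherwise, and assume that (3) holds. For $x\in X$, put
$$o_i(x)=\rho_i^{-1}\big((\hat a_i-a_i)^Tx-\Omega_1\sigma_i(x)\big)_+ .$$
Use (3) with $y_i=o_i(x)/\rho_i$, and move the row norms to the left side:
$$\|o(x)\|_2^2\le\Omega_1\sum_j|x_j|\Big(\sum_iy_i^2D_{ij}^2\Big)^{1/2}\le\Omega_1\|x\|_d\Big(\sum_iy_i^2\rho_i^2\Big)^{1/2}\le\Omega_1\|o(x)\|_2.$$
Thus $\|o(x)\|_2\le\Omega_1$ throughout $X$. Also, by (11),
$$g_i(x)\le a_i^Tx-b_i+(\Omega_1+2\Omega)\sigma_i(x)+\rho_io_i(x). \tag{12}$$

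Let $v^*=\mathrm{Opt}[\Omega_1+2\Omega,\ 24(K+\Omega_1),\ \eta]$. For a suitable $C$, this is at most $\mathrm{Opt}[C\sqrt\Gamma,C\Gamma,\eta]$. It is therefore finite, and so $v^*\le v_N$.

Take a level $v_k\ge v^*$ and any $r\ge0$ with $\|r\|_2\le3(K+\Omega_1)$. Let $x$ solve the inner problem defining $v^*$ for the vector $8r$. Then $c^Tx\le v_k$, and (12) gives
$$g_i(x)\le-8\rho_i(r_i+\tau)+\rho_io_i(x)\le-L_i(r_i+\tau)+L_io_i(x).$$
That is, $G(x)+r\le o(x)$. By Theorem 3.2(b) with $\zeta=\Omega_1$, the level is accepted. Since every level at or above $v^*$ is accepted, the bisection ends at a level not exceeding $v^*+\eta V$. ■

**The price in terms of shadow prices.** Suppose that each inner problem in (10) is feasible and has a vector of Lagrange multipliers in a set $Y$. Evaluating the Lagrangian at a true optimal solution $x^*$ gives
$$\mathrm{Opt}[\Omega,B,\eta]-\mathrm{Opt}\le\sup_{y\in Y}\Big[\Omega\sum_iy_i\sigma_i(x^*)+B\Big(\sum_iy_i^2\rho_i^2\Big)^{1/2}+\eta\sum_iy_i\rho_i\Big].$$
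The first term is the familiar price of (RC). The last is cheap to reduce, since $\eta$ enters $\Gamma$ only logarithmically. The middle term is the price of contamination. Worst-case protection adds up the numbers $y_i\rho_i$, whereas the cascade pays for their Euclidean norm.

**Can any method do better?** On the programs of Section 2.3, it can gain at most a logarithmic factor.

**Corollary 3.4** *For every nonnegative $m\times n$ matrix $M$ with no zero row or column, every $\epsilon\in(0,1/3]$ and every $\kappa\in(0,1/500]$,*
$$\frac{\epsilon\,\mathcal N(M)}{1000}\le\mathrm{Price}_\kappa(M)\le C'\ln\Big(\frac{m+n}\kappa\Big)\,\epsilon\,\mathcal N(M),$$
*where $C'$ is an absolute constant.*

**Proof.** The lower bound is Proposition 2.2. For the upper bound, use Theorem 3.3 with reliability level $\kappa/2$ and $\eta=1/(m+n)$, so that $\Gamma=O(\ln((m+n)/\kappa))$. Put $\beta=\sum_j\beta_j$ and $d_j=3\sqrt{\beta/\beta_j}$, and restrict the variables to
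$$X=\Big\{(x,u):\ x\in[1,3]^n,\ \Big|u_i-\mu\sum_jM_{ij}x_j\Big|\le W\ \ \forall i\Big\},\qquad W=C''\,\Gamma\epsilon\,\mathcal N(M).$$
Condition (2) holds. The true coefficients are at most $\frac32M_{ij}$, so $\sigma_i\le4.5\,\epsilon\alpha_i$ on $X$ and $\|\rho\|_2\le4.5\,\epsilon\beta$.

Take an optimal solution $(x^*,u^*)$ of $\mathrm{LP}[M,s]$. It satisfies
$$\Big|u_i^*-\mu\sum_jM_{ij}x_j^*\Big|\le3\epsilon\mu\sum_jM_{ij}\le4\epsilon\beta.$$
Given $r$ in (10), increase each $u^*_i$ by the required margin. The increases sum to at most
$$4.5\,\epsilon\Big(C\sqrt\Gamma\sum_i\alpha_i+(C\Gamma+1)\beta\Big)=O(\Gamma)\,\epsilon\,\mathcal N(M).$$
For a large enough absolute constant $C''$, the new point lies in $X$. So the benchmark exceeds the true optimum by $O(\Gamma)\epsilon\mathcal N(M)$. Finally $V\le2mW$, whence $\eta V\le2W$. Parts (i) and (ii) of Theorem 3.3 complete the proof. ■

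**Conclusions.**

1. For measured data, the probability bound of the ellipsoidal robust counterpart does not apply to its optimal solution. Repairing it by a common safety parameter brings back the interval margins.

2. For independent bounded zero-mean errors, and a convex domain in a given ellipsoid, one measurement of each coefficient suffices to restore reliability. All constraints share one budget of extra protection, of logarithmic Euclidean norm.

3. On the programs $\mathrm{LP}[M,s]$, the best possible price is $\epsilon$ times the sum of the row and column norms of $M$, up to a logarithmic factor.

4. Several questions remain. We do not know whether the logarithmic gap can be closed. The ellipsoid in Corollary 3.4 uses $M$, and we have not shown how to select it from the contaminated data. Our constants are large, and the method has not been tested numerically.
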